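# Floating-Point Transformers Lose Order Before They Lose Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding errors let a floating-point transformer read the order of distinct tokens without positional encoding. We ask how much repetition this mechanism tolerates. With $p$ mantissa bits, the known obstruction is the saturation of long sums, and tokens can be counted exactly up to length about $6\cdot2^p$. We show that order is lost much earlier. For an absolute constant $\eta>0$ and all large $p$, there are two rearrangements of one sequence, of length at most $2^{(1-\eta)p}$ and with the same first two tokens, that no floating-point transformer can tell apart. Conversely, if every token occurs at most a small constant times $2^{p/2}$ times, we characterize the representable functions exactly. We also determine the tolerable multiplicity up to constant factors in two variants. It is $\Theta(2^p)$ with a start token, and $\Theta(2^{p/2})$ if attention never adds terms of opposite signs.

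## 1 Introduction

Under exact arithmetic, an unmasked transformer without positional encoding is permutation equivariant (Yun et al., 2020). Park, Park and Hwang (2026), cited below as PPH, showed that this fails when attention is summed from left to right in floating-point arithmetic. They found two constraints that survive: the transformer commutes with exchanging the first two positions, and equal tokens receive equal outputs. On sequences of distinct tokens, they proved that there is no further constraint.

For repeated tokens, their results concern counting. Every permutation-equivariant function is representable up to length $6\cdot2^p-2$. Some are not from length $9\cdot2^p$ on, because repeatedly adding one number eventually stops changing a sum. These results leave open what a transformer knows about the *order* of repeated tokens before sums saturate.

Later work treats causal models. Nowak et al. (2026) characterize the languages they recognize over unbounded lengths, and Guo et al. (2026) use saturation to prove that certain causal transformers cannot copy long constant strings. Outside the study of transformers, Monroe and Job (2020) enumerate inequivalent floating-point summations of distinct terms. To our knowledge, none of these works gives an obstruction below the scale $2^p$ beyond the two constraints above.

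### 1.1 Contributions

We study two questions.

- Do the two constraints of PPH still characterize the representable functions when tokens repeat?
- Can a floating-point transformer recover the order of its input for as long as it can count?

The first answer is yes for multiplicities up to a constant times $2^{p/2}$, at every sequence length (Theorem 1). The previous result covers multiplicity one.

The second answer is no, by a factor exponential in $p$ (Theorem 2). This is our main result. It comes from a two-variable identity of floating-point addition that is too short for a sum of equal terms to saturate.

We then identify two causes of the limitation. A single start token raises the tolerable multiplicity to $\Theta(2^p)$ (Theorem 3). Without a start token and without cancellation, the order $2^{p/2}$ in Theorem 1 is optimal (Theorem 4).

### 1.2 Organization

Section 2 fixes the model, and Section 3 states the main results. Section 4 discusses start tokens and cancellation. Section 5 proves the theorems, with the longer lemmas proved in Appendix A. Section 6 concludes.

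## 2 Preliminaries

### 2.1 Notations

We write $M=2^p$. All implied constants are absolute. The permutation exchanging the first two positions is $\pi$.

A *word* is a string over $\{\mathtt a,\mathtt b\}$ unless stated otherwise. Given values $a,b$ for the letters, $x\cdot w$ is the result of adding the letters of $w$ to $x$ from left to right, rounding after each addition. The intermediate results are called *states*. A *stretch* is a maximal block of equal letters. We will often use
$$u_0=\mathtt{aabbaabb},\qquad v_0=\mathtt{aabbbbaa}.$$

### 2.2 Floating-point arithmetic

We use the model of PPH. The set $\mathbb F$ consists of the finite IEEE floats with $p$ mantissa bits and $q$ exponent bits, and $\overline{\mathbb F}=\mathbb F\cup\{\pm\infty,\mathrm{NaN}\}$. The operations $\oplus,\otimes,\oslash$ round to nearest, with ties to even.

As in PPH, we assume $2\le p\le2^{q-1}-3$. Then the largest float $\Omega$ is at least $8M-4$, the number $1/(2M)$ is normal, and subnormals are spaced by at most $1/(2M^2)$. Also, $\exp(-\Omega)$ rounds to zero.

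Let $\mathbb G$ be the same format with unbounded exponents. A *binade* is an interval $[\gamma M,2\gamma M]$ with $\gamma$ a power of two. Its floats are the multiples of its *spacing* $\gamma$. A *breakpoint* is the midpoint of two adjacent floats. We use four elementary facts.

**(F1)** In $\mathbb G$, addition is monotone and commutes with negation and with scaling by two. The error of $x\oplus c$ is at most $\min\{|c|,|x+c|/(2M)\}$.

**(F2)** If a sum in $\mathbb G$ has $n\le M$ terms and its exact partial sums are bounded by $Z$, then every state has error at most $nZ/M$. Indeed, the largest error $e$ satisfies $e\le n(Z+e)/(2M)$.

**(F3)** A sum of finite floats agrees with its computation in $\mathbb G$ until the latter reaches, in magnitude, the first power of two above $\Omega$. From then on, it stays at the corresponding infinity.

**(F4)** For a power of two $\gamma$, a *$\gamma$-class* is a multiple of $\gamma/2$ or an open interval between consecutive such multiples. If $\gamma\ge2$, $x\ge2\gamma M$ and $|c|\le2M$, then $x\oplus c$ depends on $c$ only through its $\gamma$-class. This holds because $x$ and all relevant breakpoints are multiples of $\gamma/2$.

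### 2.3 Floating-point transformer

A floating-point transformer acts on $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb F^{d_{\rm in}\times n}$, where $n\ge2$. Between token-wise affine input and output maps, it alternates residual token-wise ReLU networks with attention layers
$$X\mapsto X\oplus\Big(\bigoplus_j W_j^O\otimes\big(V_j\otimes\sigma(K_j^\top\otimes Q_j)\big)\Big).$$
Here $K_j,Q_j,V_j$ are token-wise floating-point linear images of $X$. The softmax $\sigma$ subtracts the maximum, applies the correctly rounded exponential, and divides by the sum. All sums run from left to right. Width, depth and the number of heads are unrestricted.

**Definition 1.** Let $\mathcal D\subset\mathbb F^{d_{\rm in}\times n}$. A function $f^*:\mathcal D\to\mathbb F^{d_{\rm out}\times n}$ is *admissible* if

- equal columns of $X$ give equal columns of $f^*(X)$, and
- $f^*(\pi X)=\pi f^*(X)$ whenever $X,\pi X\in\mathcal D$.

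It is *representable* if some floating-point transformer agrees with it on $\mathcal D$.

We use two results of PPH. First, representable functions are admissible (their Theorems 4 and 5). Second, for all sufficiently large hidden dimensions, transformer blocks can apply any map $\mathbb F^{d_1}\to\mathbb F^{d_2}$ token-wise, taking zero-padded inputs to zero-padded outputs (their Lemma 10).

## 3 Main results

Let $\mathcal D_{n,m}$ be the set of inputs of length $n$ in which every token occurs at most $m$ times. Let $m^*$ be the largest $m$ such that every admissible function on $\mathcal D_{n,m}$ is representable, for all $n,d_{\rm in},d_{\rm out}$. Theorems 1 and 2 of PPH give $1\le m^*\le6\cdot2^p$. For large $p$, we improve both bounds to
$$c_0\,2^{p/2}-1\le m^*\le2^{(1-\eta)p}.$$

### 3.1 Floating-point transformers recover the order of repeated tokens

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. If $1\le m\le c_02^{p/2}$, then for all $n,d_{\rm in},d_{\rm out}$, a function on $\mathcal D_{n,m}$ is representable if and only if it is admissible.

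The construction gives one token a large value and uses it as a clock. The sum crosses a power of two at a chosen occurrence of this token. A second token has a small value that is rounded differently before and after the crossing, which reveals the relative order. We choose the low bits of the clock so that this information survives all later roundings.

### 3.2 Floating-point transformers lose order before they lose count

**Theorem 2.** There is an absolute constant $\eta>0$ such that the following holds for all large $p$. There are distinct words $u,v$ of length at most $2^{(1-\eta)p}$, which are rearrangements of each other and begin with $\mathtt{aa}$, such that
$$0\cdot u=0\cdot v\qquad\text{for all }a,b\in\overline{\mathbb F}.$$
Consequently, substitute any two distinct tokens for the letters. Then every floating-point transformer gives each token the same output on both sequences.

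The function that is all ones on the first sequence and zero on every other input is therefore admissible but not representable. At the same length, every permutation-equivariant function is representable, by Theorem 3 of PPH.

The reason is that a clock cannot be set to every time. Its value is rounded more coarsely in each successive binade, so its possible crossing times form a sparse, Cantor-like set. We change the order at a time when no sum of equal-sign values is near a power of two.

Values of opposite signs need a second idea. Oscillating across a power of two can contract or expand the distances between states. We use contraction after the change of order, and expansion before it, to leave so few possible behaviors that two rearrangements must agree.

## 4 Discussions

### 4.1 Effects of a start token

Fix a token $\mathbf s$. Let $\mathcal D^{\mathbf s}_{n,m}$ consist of the inputs in $\mathcal D_{n,m}$ that have $\mathbf s$ in the first position and nowhere else. On this domain, admissibility only requires equal outputs for equal tokens.

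**Theorem 3.** If $p\ge4$ and $m\le2^p/5$, then every admissible function on $\mathcal D^{\mathbf s}_{n,m}$ is representable. This fails for some $n,m=O(2^p)$.

Start tokens are known to help *causal* transformers compute positions (Kazemnejad et al., 2023). Here there is no mask. The start token instead sets the initial state of a sum, so that a clock can cross a power of two at any chosen time.

### 4.2 Attention without cancellation

Call a transformer *cancellation-free* on $\mathcal D$ if, on inputs from $\mathcal D$, no row of any value matrix $V_j$ contains entries of opposite signs.

**Theorem 4.** The transformers in Theorem 1 can be chosen cancellation-free. For large $p$, there are $n,m=O(2^{p/2})$ and an admissible function on $\mathcal D_{n,m}$ that no cancellation-free transformer represents.

Any improvement of the exponent in Theorem 1 must therefore use cancellation.

## 5 Proofs

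We first reduce the problem to sums. A *probe* is a pair of functions $\mathsf k,\mathsf v:\mathbb F^{d_{\rm in}}\to\mathbb F$, giving scores and values. Its output on $X$ is
$$\bigoplus_{i=1}^n\mathsf v(\mathbf x_i)\otimes\sigma\big(\mathsf k(\mathbf x_1),\dots,\mathsf k(\mathbf x_n)\big)_i .$$
The next two lemmas adapt the proofs of Theorems 1 and 2 of PPH.

**Lemma 5.** Suppose that any $X,Y\in\mathcal D$ with $Y\notin\{X,\pi X\}$ are separated by a probe that is finite on $\mathcal D$. Then every admissible function on $\mathcal D$ is representable.

*Proof.* Token-wise blocks append to each token the constant $1$ and, for each of these probes, its score, its value and a zero slot. One attention head per probe, with query $1$, writes the probe's output into that slot. Each column now determines its own token and the input up to $\pi$. By admissibility, it determines the target column, which further token-wise blocks produce. ∎

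**Lemma 6.** Suppose that two equally long words over a finite alphabet contain the same letters and have equal sums for all values in $\overline{\mathbb F}$. Substitute tokens for the letters. Then a transformer's output at a position depends only on its letter, by the same rule for both words.

*Proof.* We use induction over the layers. Token-wise operations preserve the property. For a fixed query letter, the scores depend only on the key letter, so their maxima agree. The softmax denominators are then sums along the two words with the same letter values, and hence agree. The same follows for every coordinate of the weighted sum of values. ∎

**Lemma 7.** If rounding is to a uniform grid $\gamma\mathbb Z$, with ties to even, then $x\cdot u_0=x\cdot v_0$ for every grid point $x$ and all real $a,b$.

*Proof.* Take $\gamma=1$. Both letters commute with even translations. If one value is not in $\mathbb Z+\frac12$, the square of its letter is an even translation, so $\mathtt{aa}$ and $\mathtt{bb}$ commute. Otherwise every step produces an even integer, and both letters act on even integers by translations. ∎

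### 5.1 Proof of Theorem 1

Put $N=3m$. We choose $c_0$ so that $N^2/M$ is below a sufficiently small absolute constant. The following lemmas are proved in Appendices A.1 and A.2.

**Lemma 8.** Let $u,v$ be rearrangements of each other of length at most $N$, with $v\notin\{u,\pi u\}$. There are an integer $a$ and a real $b^*$ with
$$M<a\le2M\Big(1-\frac1{16N}\Big),\qquad 0<b^*\le2N,$$
such that $0\cdot u\ne0\cdot v$ in $\mathbb G$ for every $b\in\mathbb G$ with $|b-b^*|\le2(1+b^*)/M$.

**Lemma 9.** Let $a,b^*$ satisfy these bounds. Let $\mathcal A,\mathcal B$ be disjoint sets of tokens, and let $1\le A\le B$ with $A+B\le N$. There are a number $b$ within the tolerance of Lemma 8 and a probe with the following properties.

- Its values lie in $[0,O(N)]$ and vanish outside $\mathcal A\cup\mathcal B$.
- On every input with $A$ tokens from $\mathcal A$ and $B$ tokens from $\mathcal B$, these tokens contribute the summands $a/M$ and $b/M$, respectively.

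We use Lemma 9 only with $|\mathcal A\cup\mathcal B|\le3$. On $\mathcal D_{n,m}$, such a probe has at most $N$ nonzero summands, each $O(N)$, so it is finite.

We also use counting probes, with all scores zero and with $\mathsf v$ the indicator of one token. If this token occurs $k$ times, the output is the sum of $k$ copies of a fixed positive weight. By (F1), this is strictly increasing for $k\le M/4$.

Suppose that none of these probes separates $X$ and $Y$. Then they have the same token counts. Restrict both to a set $\Gamma$ of at most three tokens, and mark one token of $\Gamma$ against the others, calling the rarer class $\mathtt a$. By Lemmas 8 and 9, the resulting words agree up to $\pi$. Varying the marked token shows that the restrictions themselves agree up to $\pi$.

Label each occurrence by its token and its rank among the copies of that token. If $X\ne Y$, some two occurrences appear in opposite orders. After restricting to their two tokens and any third token, they must occupy the first two positions in both sequences. Hence they occupy the first two positions of $X$ and of $Y$, and no other pair is reversed. Thus $Y=\pi X$, and Lemma 5 applies. ∎

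### 5.2 Proof of Theorem 2

Near a power of two, after translation and scaling, the floats form the set
$$\Lambda=\mathbb Z_{\le0}\cup2\mathbb Z_{\ge0}.$$
Let $[y]$ be the integer nearest to $y$, with ties to even. Rounding to $\Lambda$ sends $y\le0$ to $[y]$ and $y\ge0$ to $2[y/2]$. The main lemma, proved in Appendix A.3, gives an identity on $\Lambda$ whose length does not depend on the precision.

**Lemma 10.** For every integer $D\ge2$, there are distinct words $U,V$ of length $D^{O(1)}$, differing only by exchanges of blocks $u_0$ and $v_0$, with the following property. Suppose that one letter has a value in $[2,D]$ and the other has a value in $[-D,0)$. Then $x\cdot U=x\cdot V$ for every $x\in\Lambda$. Moreover, one trajectory meets $[0,\infty)$ if and only if the other does.

The next lemma, proved in Appendix A.4, expresses the sparsity of crossing times. Let $\gamma$ be a power of two with $2\sqrt M\le\gamma\le M/100$, and let $M/2\le|c|<2M$. A *$\gamma$-run with step $c$* is a sequence $x_0,\dots,x_t$ in $\mathbb G$, bounded in magnitude by $M^2/8$, such that
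$$x_{s+1}=x_s\oplus c\ \text{ if }x_s\ge2\gamma M,\qquad |x_{s+1}-x_s-c|\le4\gamma\ \text{ otherwise}.$$
Its length is $t$. It *connects $0$ and $y$* if one end is within $\gamma^2$ of $0$ and the other is within $\gamma^2$ of $y$.

**Lemma 11.** Let $y\ge4\gamma M$. If two $\gamma$-runs connect $0$ and $y$ and have steps in the same $\gamma$-class, then their lengths differ by $O(\gamma^2/M)$.

Put $R=2^{\lfloor2\eta p\rfloor}$ and $g=M/R^4$. Take $U,V$ from Lemma 10 with $D=16R^8$, and let $\lambda=R^{O(1)}$ be their length. We choose $\eta$ so small that each of the finitely many fixed powers of $R$ below is less than $M^{1/8}$. We then take $p$ large.

**The prefix.** Let $T\in\{M/R^3,M/R\}$. Consider the $g$-runs with length in $[T,2T]$ that connect $0$ and a power of two. That power is $\Theta(TM)$, so there are $O(1)$ choices for it. There are $O(M/g)$ classes of steps. By Lemma 11, these runs have only $O(g)<T$ different lengths.

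We can therefore choose integers
$$H'\in[M/R^3,2M/R^3],\qquad L\in[M/R,2M/R],$$
neither of which is the length of a $g$-run connecting $0$ and a power of two. Set
$$\Delta=M/R^5,\quad H=H'+\Delta,\quad K=L-H',\quad P_0=\mathtt a^H(\mathtt{ab})^K\mathtt b^{H'}.$$

We first work in $\mathbb G$ with nonzero values, normalized so that $a>0$ and $\max\{a,|b|\}\in[M,2M)$. Write $S=0\cdot P_0$ and $y_j=0\cdot\mathtt a^H(\mathtt{ab})^j$.

**Opposite signs end far from zero.** Let $b<0$ and $c=a+b$. We claim that $|S|>g^2$.

The exact sum is $\Delta a+Lc$, and the exact partial sums are bounded by $2HM+L|c|$. By (F2), every state has error at most $6LH+L|c|/2$. If $|c|\ge20H$, then $S$ has the sign of $c$, and
$$|S|\ge4LH-2\Delta M>g^2.$$

Now suppose that $|c|<20H$. Then $a,|b|\ge M/2$. All states in the middle block are $Ha+O(LH)$, so their spacing is $\Theta(H)$. Each step of the two outer blocks has error $O(H)$. Hence
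$$S=(y_K-y_0)+\Delta a+O(H^2),\tag{1}$$
where $\Delta a=\Theta(M^2/R^5)$ and $H^2=O(M^2/R^6)$. The sequence $(y_j)$ is an orbit of a monotone map, and so is monotone. There are three cases.

1. If $y_K\ne y_{K-1}$, then all $K$ steps move. Thus $|y_K-y_0|$ is at least a constant times $KH=\Theta(M^2/R^4)$, and this term dominates (1).
2. If $y_K$ is within $g^2$ of a power of two, then $|S|>g^2$ by the choice of $H'$. Otherwise the last block would be an excluded $g$-run.
3. In the remaining case, $y_K$ is fixed by $\mathtt{ab}$ and is far from the ends of its binade. Let $\delta$ be its spacing. Rounding there commutes with translation by $2\delta$, so $y_K\pm2\delta$ are also fixed. An orbit of a monotone map cannot pass a fixed point, so $|y_K-y_0|<2\delta$. Now $\Delta a$ dominates (1).

This proves the claim. It also shows that the value with the same sign as $S$ has magnitude at least $M/2$.

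**Equal signs end far from powers of two.** Let $b>0$. We find one integer $0\le i\le M/R^9$ such that, for all such values, $S\cdot(\mathtt{ab})^i$ is more than $10\lambda M$ away from every power of two. For values of either sign, this extra block moves the state by at most $8M^2/R^9<g^2/2$.

First suppose that $a\le g^2/(2H)$. Then $a<g$, $b\ge M$ and $y_0\le g^2$. Adding $a$ has no effect on states at least $2gM$. Thus $y_0$, followed by the states after each of the $L$ letters $\mathtt b$, is a $g$-run. By the choice of $L$, the distance from $S$ to every power of two exceeds $g^2$. Every $i$ works for these values.

Now suppose that $a>g^2/(2H)$. Such $a$ lie in $O(\log R)$ binades. We claim that each binade gives $O(\sqrt M R^3)$ possible values of $y_0$.

To see this, rescale to $a\in[M,2M)$ and take a power of two $\gamma\in[2\sqrt M,4\sqrt M)$. Let $a'$ be in the $\gamma$-class of $a$. Repeated addition of $a'$ comes within $4M\le\gamma^2$ of $y_0$ at some time, and by Lemma 11 that time is $H+O(1)$. So each of the $O(\sqrt M)$ classes gives results in an interval of length $O(M)$. The spacing there is $\Theta(H)$, which proves the claim.

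Since $y_0\ge Ha/2>g^2/4$, (F4) shows that all later states are determined by $y_0$ and the $(M/(8R^8))$-classes of $a$ and $b$. There are thus only $\sqrt M R^{O(1)}$ possible sequences $(S\cdot(\mathtt{ab})^i)_i$.

Each sequence starts at $\Theta(M^2/R)$ and increases by $\Theta(M)$ per term. In the allowed range it approaches at most one power of two, so it excludes $O(\lambda)$ choices of $i$. Since $\sqrt M R^{O(1)}<M/R^9$, some $i$ remains.

**The identity.** Set
$$P=P_0(\mathtt{ab})^i,\qquad u=PU,\qquad v=PV.$$
These are distinct rearrangements of length at most $5M/R\le M^{1-\eta}$. Reading $U$ or $V$ moves a state by at most $4\lambda M$.

If $|0\cdot P|$ is more than $10\lambda M$ away from every power of two, then both computations continue on one uniform grid, and Lemma 7 applies.

Otherwise the values have opposite signs, so $|0\cdot P|\ge g^2/2$. After a possible negation, both computations stay near a single power of two. The spacing below it is at least $M/(8R^8)$ and at most $O(M/R)$. In units of this spacing, the positive value lies in $[2,D]$ and the negative value lies in $[-D,0)$. Lemma 10 gives $0\cdot u=0\cdot v$.

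**Overflow and special values.** By (F3), overflow during $P$ affects both words equally. Later overflow is possible only in the second case above, when the nearby power of two is the overflow threshold. By the last assertion of Lemma 10, both sums then overflow or neither does.

If a value is zero, equality follows from the letter counts. If a value is not finite, the state after $\mathtt a^{H+1}\mathtt b$ is not finite and is fixed by both letters. This proves the identity on $\overline{\mathbb F}$, and Lemma 6 completes the proof. ∎

### 5.3 Proof of Theorem 3

We use zero scores, so that all attention weights equal some $\alpha\in[1/(2M),1]$. We measure summands in units of $1/M$. For a target $y$ with $3/4\le|y|\le3M$, take as value the float nearest to $y/(M\alpha)$. It is finite and normal, and the resulting summand, before its own rounding, is within $|y|/(2M)$ of $y$.

Fix distinct tokens $\mathbf x,\mathbf y\ne\mathbf s$ and $1\le t\le m$. Give $\mathbf s,\mathbf x,\mathbf y$ the targets $2M+4t-1$, $-4$ and $-3/4$, and give all other tokens the value zero. The first summand is then a fixed number $z\in\{2M+4t-2,\,2M+4t\}$. The other two are within $1/4$ of $-4$ and within $1/16$ of $-3/4$.

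Each $\mathbf x$ lowers the state by exactly $4$. Each $\mathbf y$ has no effect while the state exceeds $2M$, and lowers it by $1$ afterwards. Since $5m\le M$, the state stays above $M$. The output is therefore
$$z-4\,\#\{\text{copies of }\mathbf x\}-\#\{\text{copies of }\mathbf y\text{ after the }t\text{-th }\mathbf x\}.$$
Giving $\mathbf y$ the value zero isolates the first count. These probes thus determine the input, and Lemma 5 applies.

The converse uses saturation, as in PPH. Repeated addition of a finite $c\ne0$ gives a monotone orbit. In $\mathbb G$, states with $|x|>4M|c|$ are fixed, states with $|x|\le(M-1)|c|$ move by at least $|c|/2$, and only $O(M)$ floats lie in between. Hence there is $k=O(M)$ such that every orbit is stationary after $k$ steps. This remains true with overflow and special values. Lemma 6 now applies to $\mathtt s\mathtt a^{k+1}\mathtt b^k$ and $\mathtt s\mathtt a^k\mathtt b^{k+1}$. ∎

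### 5.4 Proof of Theorem 4

All probes in Section 5.1 have nonnegative values, and the token-wise blocks of PPH use zero attention parameters. This proves the first assertion.

For the second, we find $K=O(\sqrt M)$ such that $(\mathtt{ab})^Ku_0$ and $(\mathtt{ab})^Kv_0$ have equal sums for all $a,b\ge0$. It suffices to work in $\mathbb G$, because these sums overflow exactly when their final values reach the threshold, and special values act equally on both words. By negation, the identity also holds for $a,b\le0$. The induction of Lemma 6 then applies to every cancellation-free transformer.

Normalize $\max\{a,b\}\in[M,2M)$. Let $\gamma\in[\sqrt M,2\sqrt M)$ be a power of two, put $\gamma_j=2^j\gamma$, and let $k$ be a large constant. We choose $K\in[\gamma_k,2\gamma_k]$.

Consider the binade of spacing $\gamma_j$. Apart from $O(1)$ blocks at its ends, every block $\mathtt{ab}$ adds the same amount $s_j=a_j+b_j$, where $a_j,b_j$ are multiples of $\gamma_j$ nearest to $a,b$. This also holds with ties, since a tie resets the parity of the state. Below $\gamma M$, each block adds $s_0+O(\gamma)$. For $i\le k+3$, the number of blocks needed to reach $\gamma_iM$ is therefore
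$$\frac{\gamma M}{s_0}+\sum_{j<i}\frac{\gamma_jM}{s_j}+O(k).\tag{2}$$

Each value produces ties at no more than one spacing. Choose its terminating binary expansion if that tie is rounded up, and its nonterminating expansion if it is rounded down. Then $a_j$ and $b_j$ are obtained by truncating and adding $\gamma_j$ times the next digit.

Thus $(s_j)_{j\le k+2}$ is determined by the sum of the two truncations at $\gamma_{k+2}$ and by $k+3$ digit sums in $\{0,1,2\}$. This gives $O(3^kM/\gamma_k)$ possibilities. The same count underlies the classical fact that the sum of two middle-half Cantor sets has measure zero.

Only the powers $\gamma_iM$ with $k\le i\le k+3$ can be near $0\cdot(\mathtt{ab})^K$. By (2), at most $O(k(3/2)^k\gamma)$ choices of $K$ leave some such sum within $40M$ of one of them. For a large constant $k$, this is less than $2^k\gamma$. For any remaining $K$, Lemma 7 gives the identity. ∎

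## 6 Conclusion

Rounding errors encode the whole order of a sequence, up to the first two positions, as long as multiplicities stay below a constant times $2^{p/2}$. Without a start token, this encoding fails well before sums saturate. With a start token, it lasts until the scale of saturation.

We have not determined the growth exponent of $m^*$, which lies between $1/2$ and $1-\eta$. Our proof gives a small $\eta$ and needs large $p$, so Theorem 2 gives no numerical bound for standard formats. All results concern left-to-right summation and networks of unrestricted size.

## A Proofs of lemmas

### A.1 Proof of Lemma 8

Append letters $\mathtt a$ until both words contain exactly $N$ of them. It suffices to separate the extended words.

Let $B_s(w)$ be the number of letters $\mathtt b$ before the $s$-th $\mathtt a$. Let $t<N$ be the largest index with $B_t(u)\ne B_t(v)$. Put $\tau=\max\{t,2\}$, choose $J$ with $2^{J-1}\le\tau-1<2^J$, and set
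$$h=2^{J-1},\qquad \nu=\max\{1,h/2\},\qquad a^\circ=\frac{2^JM}{\tau-1}.$$
We will take $0<b\le2h$, and $a$ will be an odd multiple of $\nu$ in
$$I=\Big[a^\circ\Big(1-\frac1{8N}\Big),\ a^\circ\Big(1-\frac1{16N}\Big)\Big].$$
This interval satisfies the bounds of the lemma and has length at least $M/(16N)$. We start with $a$ near its midpoint and change $a$ by only $O(N)$ in total.

**Crossing times.** From the $s$-th $\mathtt a$ until the next, all rounded and unrounded sums are $sa+O(s^2+Nh)$. Let $j\ge\max\{J-1,1\}$ and $\theta_j=(\tau-1)2^{j-J}\in\frac12\mathbb Z$, so that $2^jM=\theta_ja^\circ$. For $s\le N$:

- If $s\le\theta_j$, then $2^jM-sa\ge2^jM/(16N)$, while the error is $O(2^jN)$.
- If $s>\theta_j$, then $sa-2^jM\ge3M/8$, while the error is $O(N^2)$.

Hence, for both words and every $a\in I$, the sum crosses $2^jM$ exactly at the $T_j$-th $\mathtt a$, where $T_j=\lfloor\theta_j\rfloor+1$. In particular, $T_J=\tau$, and $T_j$ is odd for $j>J$.

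**Creating a difference when $t\ge2$.** Consider the two choices $b^*=h\pm1/(16N)$. Within the stated tolerance, $b-h$ has the chosen sign and $|b-h|\le1/(8N)$.

An initial stretch of $k$ letters $\mathtt b$ sums to within $1/2$ of $kh$. Indeed, a step inside one binade changes the deviation by at most $2|b-h|$. There are $O(1)$ other steps per binade, and their rounding errors total $O(Nh/M)$.

All multiples of $\nu$ below $2\nu M$ are floats. So, from the first $\mathtt a$ until the sum crosses $2\nu M$, each state is the exact sum with $h$ in place of $b$. Every further $\mathtt b$ below $2^JM$ also adds exactly $h$. Thus, for each word, the state after the $t$-th $\mathtt a$ is the same for both choices of $b^*$.

Until the next $\mathtt a$, the spacing is $2h$. Each $\mathtt b$ there adds $0$ for the smaller choice of $b^*$ and $2h$ for the larger. Since $B_{t+1}-B_t$ differs between the words, at least one choice gives different states just before the $(t+1)$-th $\mathtt a$. Fix that choice.

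**Creating a difference when $t=1$.** Let $B'=\max\{B_1(u),B_1(v)\}$. We have $B'\ge2$ because $v\ne\pi u$. Take $b^*=1/(2B'-1)$.

For $k\le B'$, an initial stretch of length $k$ sums to $kb^*+O(N/M)$. This is below $1/2$ if $k<B'$, and lies in $(1/2,1)$ if $k=B'$. The first $\mathtt a$ therefore produces the states $a$ and $a+1$. Later letters $\mathtt b$ have no effect. Since $a$ is odd, the second $\mathtt a$ produces $2a$ and $2a+2$.

**Preserving the difference.** In both cases, the states differ just before the $(\tau+1)$-th $\mathtt a$, and the words coincide from that letter on. All states and breakpoints met from there on are multiples of $2\nu$, whereas $a$ and $b$ are not. For $J=1$, this uses $T_2=3$. Hence no more ties occur, and steps inside a binade preserve the difference.

We treat $j=J,J+1,\dots$ in turn, while $T_{j+1}\le N$. Suppose that the states differ just before the $T_{j+1}$-th $\mathtt a$. The two unrounded sums at that step differ by at least $2^j$ and are not multiples of $2^j$. Some multiple of $2^j$ thus lies strictly between them. If it is an odd multiple, it is a breakpoint, and the difference survives.

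Otherwise replace $a$ by $a+2^j$. For $s<T_{j+1}$, this shifts every state from the $s$-th $\mathtt a$ until the next by exactly $s2^j$:

- Below $2\nu M$, this follows from the explicit states found above.
- Above $2\nu M$, the crossing times are unchanged. At spacings below $2^j$, the shift is an even multiple of the spacing.
- At spacing $2^j$, there are no ties, except possibly at the second $\mathtt a$ when $j=1$. There the shift is $4$, again an even multiple.

All earlier differences are therefore retained. Since $T_{j+1}$ is odd, the two unrounded sums now enclose an odd multiple of $2^j$, and the difference survives.

These changes to $a$ total $O(N)$. No state from the first $\mathtt a$ on depends on the choice of $b$ within the tolerance. ∎

### A.2 Proof of Lemma 9

Every float $e\in[1/2,1]$ is the rounded exponential of a float. Indeed, the float nearest to $\ln e$ is within $1/(4M)$ of it. By the mean value theorem, its exponential lies strictly between the breakpoints adjacent to $e$.

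Let $G\in[32N,64N)$ be a power of two. Give $\mathcal A$ and $\mathcal B$ scores whose rounded exponentials $e_a,e_b\in[1/2,1]$ are multiples of $1/G$, with one of the two scores equal to zero. Give all other tokens the score $-\Omega$. Since $NG\le M$, the softmax denominator is exactly $Ae_a+Be_b$, whatever the order of the input.

The weight of a token in $\mathcal A$ is thus the rounding of $1/(A+Be_b/e_a)$. We can vary $e_b/e_a$ from $1/2$ to $2$ in steps of ratio at most $1+2/G$. Since $A\le B$, the unrounded weight decreases by a total factor of at least two. Some choice therefore gives a rounded weight $2^{-i}\xi$ with $1-2/G\le\xi\le1$ and $1\le2^i\le2N$.

We have $a/\xi\le2M$, so an integer $x$ nearest to $a/\xi$ is a float, and $|x\xi-a|<1/2$. The value $2^ix/M=O(N)$ produces exactly the summand $a/M$.

If $w_b$ is the weight of a token in $\mathcal B$, take as its value the float nearest to $b^*/(Mw_b)$. Each of the two roundings involved has relative error at most $1/(2M)$ or absolute error at most $1/(4M^2)$. The summand is therefore $b/M$ with $|b-b^*|\le2(1+b^*)/M$. ∎

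### A.3 Proof of Lemma 10

Put $E=2D$, which bounds the movement in one step. Write the two values as $c$ and $-d$. Their action on $\Lambda$ depends only on which letter is positive and on the $1$-classes of $c$ and $d$. We call these data a *type*. There are $O(D^2)$ types.

The speeds on the two sides of zero are
$$c_-=[c],\quad c_+=2[c/2],\qquad d_-=[d],\quad d_+=2[d/2].$$
The two speeds of a letter differ by at most one. For $d>1/2$, put
$$\kappa=\frac{c_+d_-}{c_-d_+}\in(0,\infty].$$
A type is *contracting* if $\kappa<1$, *expanding* if $\kappa>1$, and *neutral* if $\kappa=1$ or $d\le1/2$.

**Flows.** We compare the discrete maps with maps of $\mathbb R$. In a *flow*, one letter moves a point to the right for unit time, at speed $r_-$ on the left of zero and $r_+$ on the right. The other letter moves it to the left, at speeds $l_-$ and $l_+$. The speeds are integers in $[1,E]$, except that $r_+$ may be zero, and $|r_+-r_-|,|l_+-l_-|\le1$. If $r_+=0$, points moving right stop at zero.

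Call the flow *contracting* if its ratio $\kappa'=r_+l_-/(r_-l_+)$ is less than one. Then $\kappa'\le1-E^{-2}$.

A word $w$ induces a continuous, nondecreasing, piecewise linear map $\Phi_w$. Crossing zero multiplies its slope by $r_+/r_-\le2$ or by $l_-/l_+\le2$, and the two kinds of crossings alternate. After $j$ crossings, a contracting flow thus has slope at most $2(\kappa')^{\lfloor j/2\rfloor}$. Stopping at zero gives slope zero. In particular, every $\Phi_w$ of a contracting flow is $2$-Lipschitz.

**Lemma 12.** For every integer $W\ge E$, there is a word $Q$ of length $WE^{O(1)}\log W$, with $E^{O(1)}\log W$ stretches, such that $\Phi_Q([-W,W])$ has length at most one for every contracting flow.

*Proof.* We follow the image of $[-W,W]$ under each of the $O(E^2)$ contracting flows. Each image always has length at most $4W$.

Begin with $\mathtt a^W\mathtt b^{2EW}\mathtt a^{4E^2W}$. If $r_+=0$, this moves the interval into $(-\infty,0]$ and then collapses it to zero, after which it remains a point. For every other flow, reflect the line if necessary so that $\mathtt a$ moves right. Its interval now lies in $[0,\infty)$.

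We treat these remaining flows one at a time, keeping all untreated intervals in $[0,\infty)$ between rounds. Let $j_0=\lceil E^2\ln(4W)\rceil+1$. A round has three parts.

1. Append letters $\mathtt b$ until some untreated interval contains a negative point.
2. Move that interval entirely to the negative side with letters $\mathtt b$, and then entirely to the positive side with letters $\mathtt a$. Do this $j_0$ times. Each move takes at most $6W$ letters.
3. Append $\mathtt a^{7Wj_0E}$, which returns all untreated intervals to $[0,\infty)$.

By the slope bound, the treated interval has length at most $4W(\kappa')^{j_0-1}\le1$ from then on.

There are $O(E^2j_0)$ stretches and $O(E^3Wj_0)$ letters $\mathtt a$. The last treated interval ends on the positive side. Each $\mathtt b$ moves it left by at least one, and each $\mathtt a$ moves it right by at most $E$. Hence there are $O(E^4Wj_0)$ letters $\mathtt b$. ∎

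**Comparison with flows.** A contracting type defines a contracting flow with $r_\pm=c_\pm$ and $l_\pm=d_\pm$. Within a stretch, the discrete trajectory is monotone. All its steps agree with this flow, except for at most two that touch or cross zero, and the first step on each side, which may depend on parity. Each exceptional step has error at most $2E$. For a word $w$ with $k$ stretches, telescoping and the Lipschitz bound give
$$|x\cdot w-\Phi_w(x)|\le16kE.\tag{3}$$

For an expanding type, reverse time. This gives a contracting flow with $r_\pm=d_\pm$ and $l_\pm=c_\pm$. Writing $\overline w$ for the reversal of $w$, the same argument gives
$$|x-\Phi_w(x\cdot\overline w)|\le16kE.\tag{4}$$

**The candidate words.** Let $\ell$ be chosen below, and put $W=9\ell E$. Apply Lemma 12 to $[-2W,2W]$, obtaining a word $Q$ with $k$ stretches. Put
$$W'=W+E|Q|,\quad T_1=W'+2,\quad T_2=W'+ET_1+2,\quad Z=\mathtt b\mathtt a^{T_2}\mathtt b^{T_1}.$$
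Our $2^\ell$ candidates are
$$Z\,\overline Q\,w\,Q,\qquad w\in\{u_0,v_0\}^\ell .$$
For each type, we count the maps of $\Lambda$ that these words induce.

If the state just before $w$ is outside $[-W,W]$, then $w$ acts on one uniform grid, and by Lemma 7 its choice is irrelevant. Call a trajectory *central* if this state lies in $[-W,W]$. Its state after $w$ then lies in $[-2W,2W]$. Put $B=32kE+2$.

**Contracting types.** By (3), all central trajectories end in a fixed set of at most $B$ states. The induced map is determined by the monotone map $y\mapsto y\cdot wQ$ from $\Lambda\cap[-W,W]$ to this set. There are at most $(2W+2)^B$ such maps.

**Expanding types.** By (4), at most $B$ states $x$ satisfy $x\cdot\overline Q\in[-W,W]$. So central trajectories enter $w$ in at most $B$ states. Each has at most $4W+1$ possible images under $w$. This gives at most $(4W+1)^B$ maps.

**Neutral types.** We show that the choice of $w$ is irrelevant.

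If $d<1/2$, the negative letter is the identity. If $d=1/2$, it fixes even states and produces only even states. The square of the positive letter preserves evenness. Hence the negative letter has no effect after the initial $\mathtt{aabb}$ of $u_0$ or $v_0$, and these two blocks agree.

Now let $\kappa=1$. Every step then moves by at least one. A central trajectory is in $[-W',W']$ after $Z$. By the choice of $T_1$, the states after the last $\mathtt a$ of $Z$ and after the following $\mathtt b$ both have the sign of $a$. By the choice of $T_2$, the states after the first two letters of $Z$ both have the sign of $b$. Thus, somewhere in $Z$, two consecutive different letters produce positive states. Let $x_0$ be the second of these states.

The equation $\kappa=1$ reads $(c_+-c_-)d_-=(d_+-d_-)c_-$, which leaves two cases.

*Case 1: $c_+=c_-$ and $d_+=d_-$.* Both values are within $1/2$ of even integers. Both letters therefore act on even states by even translations. Since $x_0$ is even, later states depend only on letter counts.

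*Case 2: $c_-=d_-=o$ is odd and $c_+=d_+=s\in\{o-1,o+1\}$.* Then $|c-o|,|d-o|<1/2$. If $c$ or $d$ equals $o$, put $\mu=4$, and note that $4\mid s$. Otherwise put $\mu=2$.

A letter of magnitude $o$ has only multiples of four as positive outputs. A letter of any other magnitude moves by exactly $s$ between positive states. Hence $x_0\in\mu\mathbb Z$.

Let $x\in\mathbb Z_{\le0}\cup\mu\mathbb Z_{\ge0}$. The negative letter sends $x$ to $x-s$ if $x>o$, and to $x-o$ if $x<o$. In both cases, the result stays in this set, and the positive letter sends it back to $x$. Thus $x_0$ lies on a two-sided infinite chain of states, on which the letters act as opposite shifts. Later states again depend only on letter counts.

**Counting behaviors.** Fix a type and a candidate of length $\lambda$. By monotonicity, the initial states whose trajectories meet $[0,\infty)$ are those above a threshold in $[-E\lambda,0]$.

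For each candidate, record its induced map and this threshold for all $O(D^2)$ types. The logarithm of the number of possible records is at most
$$O\big(D^2(B\log W+\log(E\lambda))\big)=D^{O(1)}\log^2(\ell D).$$
For $\ell=D^C$ with a large absolute constant $C$, there are fewer than $2^\ell$ records. Two distinct candidates therefore have the same record. Their length is $D^{O(1)}$, and we take them as $U$ and $V$. ∎

### A.4 Proof of Lemma 11

Every step of a run moves in the direction of $c$ by an amount in $[M/4,4M]$. Split each run at $2\gamma M$.

The lower part covers a distance $2\gamma M+O(\gamma^2)$ in steps of size $|c|+O(\gamma)$. Its length is therefore $2\gamma M/|c|+O(\gamma^2/M)$. The main term varies by $O(\gamma^2/M)$ within a $\gamma$-class.

By (F4), the two upper parts iterate the same monotone map $\phi(x)=x\oplus c$. This map moves every state of magnitude at most $M^2/4$ by an amount in $[M/4,4M]$. The starting points are within $2\gamma^2$ of each other. Name them $x,x'$ so that $x'$ lies between $x$ and $\phi^j(x)$, for some $j=O(\gamma^2/M)$.

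By monotonicity, $\phi^s(x')$ lies between $\phi^s(x)$ and $\phi^{s+j}(x)$ for every $s$. The endpoints of the two upper parts are also within $2\gamma^2$ of each other. Hence their lengths differ by $O(\gamma^2/M)$. ∎
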